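# HOW WELL RESIDUALS CAN BE MADE TO FIT IN HIGH-DIMENSIONAL LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Mammen (1996) showed that the choice of estimator can move the empirical distribution of residuals toward an assumed error law by an amount of order $p/n$. We determine how far this effect can be pushed, for centered Gaussian designs and a class of smooth error densities that contains the normal and the logistic. Let $D_n$ be the Kolmogorov–Smirnov statistic of the residuals, minimized over all $p$ coefficients. For the true error law $F$, $D_n$ tends to zero in probability if and only if $p^2/n\to\infty$. For an assumed law $F(t+pw(t)/n)$ with smooth $w$, and for $p$ between $\sqrt n$ and $n$ with logarithmic margins, there is a sharp dichotomy. Put $\Lambda=Ew'+(I\,Ew^2)^{1/2}$, where $I$ is the Fisher information of $F$. If $\Lambda>1$, then $D_n$ diverges at the rate $p/\sqrt n$. If $\Lambda<1$, then $D_n\sim\pi/\{2\sqrt{p\log(p^3/n)}\}$ in probability. Mammen's bias terms for M-estimators lie exactly on the boundary $\Lambda=1$.

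*Key words and phrases.* Empirical processes, residuals, minimum distance, increasing dimension, small ball probabilities.

## 1. Introduction.

Residuals are used to check assumptions on the errors, but they depend on a fit, and the fit may depend on the same assumptions. Mammen (1996) quantified this circularity for linear models with $n$ observations and $p$ parameters. A likelihood based on a wrong error law pulls the empirical distribution of residuals toward that law. When $p^2/n\to\infty$, the pull exceeds the random fluctuations.

His result leaves two questions. Can another estimator pull further? And must the fluctuations remain? In his expansion they are those of the true errors, so the residuals fit no better than a genuine sample would.

We answer both questions for Gaussian designs. No estimator can enlarge the bias of an M-estimator by a fixed factor greater than one. On the other hand, any smaller multiple of this bias can be reproduced with the fluctuations almost entirely removed, and we find the least possible remainder with its constant. For example, let $p\sim n^{3/4}$. There are false error laws whose Kolmogorov–Smirnov statistic, computed from the true errors, is of order $n^{1/4}$. Computed from minimum distance residuals, it is of exact order $n^{-3/8}(\log n)^{-1/2}$.

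For fixed $p$, residual empirical processes and minimum distance methods are treated in Pollard (1980) and Koul (1992). The role of $p^2/n$ was discovered by Portnoy (1986). Chen and Lockhart (2001) obtained the fixed-dimension limit for least squares under $p^3\log^2p/n\to0$. For residuals of M-estimators with $p$ proportional to $n$, see El Karoui and Purdom (2018) and Bellec and Shen (2021).

The closest work on optimization over all coefficients concerns projection pursuit. Diaconis and Freedman (1984), Bickel, Kur and Nadler (2018) and Montanari and Zhou (2022, 2024) ask which laws occur as weak limits of projections of a Gaussian point cloud. For proportional $p$, Montanari and Zhou (2022) prove a Wasserstein bound, which is the counterpart of the constraint in (2.3) below. They also use second moments to match the frequencies of a fixed finite partition. Our problem involves about $p\log n$ cells at once, at an accuracy far below $n^{-1/2}$. To our knowledge, neither the order of the minimal distance nor its limit law for $p\asymp\sqrt n$ was known.

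The results are stated in Section 2 and discussed in Section 3. Theorem 1 is proved in Section 4. Section 5 studies vectors that lie close to the quantiles of the assumed law, and Section 6 uses them to prove Theorem 2.

## 2. The minimal distance.

Consider the model
$$Y_i=X_i^T\theta+\varepsilon_i,\qquad i=1,\dots,n,$$
with i.i.d. errors having distribution function $F$ and density $f$. Write $X$ for the $n\times p$ design matrix, $\kappa=p/n$ and $L=\log n$. For $x\in\mathbb R^n$, let $F_x$ be the empirical distribution function of its coordinates. Every residual vector has the form $\varepsilon-X\tau$. The best possible fit to a continuous distribution function $G$ is therefore
$$D_n(G)=\inf_{\tau\in\mathbb R^p}\sqrt n\,\|F_{\varepsilon-X\tau}-G\|_\infty .$$
This is a statistic, since $\varepsilon$ may be replaced by $Y$. A lower bound for it applies to every estimator.

We use the design of Mammen's simulations.

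**(A1)** The $X_i$ are i.i.d. $N(0,I_p)$ and independent of the errors.

Any nonsingular covariance matrix gives the same law of $D_n$. There is no intercept. Our condition on the errors is the following.

**(A2)** The density $f$ is positive and twice continuously differentiable. The functions $(\log f)''$ and $\min(F,1-F)/f$ are bounded.

This covers normal and logistic laws and finite normal mixtures with a common variance. Put $\ell=-f'/f$ and $I=E\ell^2$, where $E\chi$ abbreviates $E\chi(\varepsilon_1)$. Condition (A2) gives exponential tail bounds for $F$. It also gives $|\ell(t)|\le C(1+|t|)$, and hence
$$f(t)\le C(1+|t|)\min\{F(t),1-F(t)\}.\tag{2.1}$$
Thus $f$, $f'$ and $f''$ decay exponentially.

The assumed law may differ from $F$ on the scale of Mammen's bias.

**(A3)** $G_n(t)=F(t+\kappa w(t))$, where $w$ is fixed and three times differentiable, and $w'$, $(1+|t|)w''$ and $w'''$ are bounded.

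For $\kappa\to0$ we have $G_n=F+\kappa fw+O(\kappa^2)$ uniformly. The choice $w=0$ is the true model. Define
$$\Lambda(w)=Ew'+\sqrt{I\,Ew^2}.\tag{2.2}$$
For $c\ge0$ and bounded functions $y$, define
$$\mathcal B_c=\Big\{f\chi+\frac v2f':\ \chi\in C_c^\infty(\mathbb R),\ v\ge0,\ E\chi^2\le cv\Big\},\qquad M_c(y)=\inf_{\beta\in\mathcal B_c}\|y+\beta\|_\infty.\tag{2.3}$$
The elements of $\mathcal B_c$ have the form of Mammen's bias term. Our first result says that, to leading order, they account for the best fit over all estimators.

**THEOREM 1.** *Assume* (A1)–(A3), $p\to\infty$ *and* $p/n\to0$.

(i) *If* $p/\sqrt n\to c\in[0,\infty)$, *then* $D_n(G_n)$ *converges in distribution to* $M_c(B\circ F-cfw)$, *where* $B$ *is a Brownian bridge. This limit is positive almost surely.*

(ii) *If* $p/\sqrt n\to\infty$, *then* $\sqrt n\,D_n(G_n)/p\to M_1(-fw)$ *in probability. This limit is positive if and only if* $\Lambda(w)>1$.

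**COROLLARY 1.** *Assume* (A1) *and* (A2). *Then* $D_n(F)\to0$ *in probability if and only if* $p^2/n\to\infty$.

For $\Lambda(w)<1$, part (ii) gives only $D_n(G_n)=o_P(p/\sqrt n)$. The true size is much smaller. We determine it in the range

**(A4)** $\qquad\sqrt n\,(\log n)^7\le p\le n(\log n)^{-23}.$

The powers of the logarithm have not been optimized. Our main result is the following.

**THEOREM 2.** *Assume* (A1)–(A4) *and put*
$$\delta_n=\frac{\pi}{2\sqrt{p\log(p^3/n)}}.$$

(i) *For every* $\lambda<1$, $P(D_n(G_n)<\lambda\delta_n)\to0$.

(ii) *If* $\Lambda(w)<1$, *then* $D_n(G_n)/\delta_n\to1$ *in probability. In particular,* $D_n(F)/\delta_n\to1$ *in probability.*

The range (A4) is sharp up to logarithmic factors. For $p/\sqrt n\to c<\infty$, Theorem 1 shows that $D_n$ does not tend to zero. At the other end, $D_n\ge1/(2\sqrt n)$ always, so (ii) fails if $p\log n/n\to\infty$.

## 3. Discussion of the boundary $\Lambda=1$.

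Consider an estimator with influence function $\chi$, and put $v=E\chi^2$. Apart from a location term, Mammen's expansion of the residual distribution function is
$$\hat F_n=F_\varepsilon+\kappa fw_\chi+o_P(n^{-1/2}),\qquad w_\chi=\chi-\frac v2\ell.\tag{3.1}$$
He proves it on compact intervals, for $p^2/n=o(n^{1/5})$, under linearity and stability conditions on the estimator.

For an M-estimator, $\chi=\psi/E\psi'$, so that $E\chi\ell=E\chi'=1$. It follows that $Ew_\chi'=1-vI/2$ and $Ew_\chi^2=v^2I/4$. Hence
$$\Lambda(w_\chi)=1,$$
whatever $\psi$ is. Since $\Lambda$ is positively homogeneous, $\Lambda(\lambda w_\chi)=\lambda$ for $\lambda\ge0$. Assume (A1), (A2) and (A4), suppose that $w_\chi$ is as smooth as (A3) requires, and take $w=\lambda w_\chi$.

**CASE 1** ($\lambda>1$). By Theorem 1, the residual distribution of every estimator stays at a distance of at least a constant times $p/n$ from $G_n$. Mammen's bias cannot be enlarged, even by an estimator that is designed for this purpose.

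**CASE 2** ($0<\lambda<1$). The Kolmogorov–Smirnov test based on the true errors rejects $G_n$ with probability tending to one. Yet a minimum distance estimator brings the statistic down to $(1+o_P(1))\delta_n$. By Lemma 2 below, this estimator converges at the least squares rate $\sqrt{p/n}$. The fluctuations of $F_\varepsilon$ have disappeared from its residuals. So an expansion like (3.1) cannot follow from the rate of an estimator alone.

As an example, let $F$ be standard normal and let $G_n$ be centered normal with standard deviation $(1+a\kappa)^{-1}$. Then $w(t)=at$ and $\Lambda(w)=a+|a|$. The minimal statistic is asymptotic to $\delta_n$ for every $a<1/2$, and it diverges for every $a>1/2$. The value $a=1/2$ is the shrinkage of least squares residuals.

On the boundary $\Lambda(w)=1$ we know only that $D_n(G_n)$ lies between $(1-o_P(1))\delta_n$ and $o_P(p/\sqrt n)$. We make no claim on the cost of computing the minimum.

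## 4. Proof of Theorem 1.

We construct coefficients that produce any given bias in $\mathcal B_c$. Then we use smooth test functions to show that no coefficients do better. Throughout, $C$ denotes a constant that may change, and $\|\cdot\|$ is the Euclidean or operator norm. Probability spaces are enlarged when needed.

The first lemma is the usual Gaussian conditioning argument; compare Bolthausen (2014).

**LEMMA 1.** *Let* $A$ *be an* $n\times m$ *matrix with independent standard normal entries, and let* $d\ne0$ *be fixed. Put* $\bar d=d/\|d\|$, $z=A^T\bar d$ *and* $\tau_0=\|d\|z/\|z\|^2$. *Let* $\tau=\tau_0+\tau_1$, *where* $\tau_1\perp z$ *is a function of* $z$ *and of variables independent of* $A$. *Then* $z\sim N(0,I_m)$ *and*
$$A\tau=d+\|\tau\|(\zeta-\bar d\bar d^T\zeta),$$
*with* $\zeta\sim N(0,I_n)$ *independent of* $\tau$.

**PROOF.** Write $A=\bar dz^T+(I_n-\bar d\bar d^T)A$. The two terms are independent, and $z^T\tau=\|d\|$. □

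Let $X_S$ consist of the rows with index in $S$. For $\#S=s$, we have $P(\|X_S\|>\sqrt p+\sqrt s+x)\le e^{-x^2/2}$ [Davidson and Szarek (2001)]. By a union bound, with probability tending to one,
$$\max_{\#S=s}\|X_S\|\le\sqrt p+4\sqrt{s\log(en/s)}\quad(1\le s\le n),\qquad \max_i\big|\|X_i\|-\sqrt p\big|\le L.\tag{4.1}$$

**LEMMA 2.** *Assume* (A1), (A2), $p\to\infty$ *and* $\kappa\to0$. *Let* $c_n\to0$.

(a) *For* $\psi\in C_c^\infty$, *uniformly in* $\|\tau\|\le c_n$,
$$\int\psi\,(F_{\varepsilon-X\tau}-F_\varepsilon)\,dt=\tau^TU_n+\frac{\|\tau\|^2}2\Big(\int\psi f'+o_P(1)\Big),$$
*where* $\|U_n\|^2=\kappa(E\psi^2+o_P(1))$.

(b) *The supremum of* $\|\tau\|$ *over* $\{\tau:\|F_{\varepsilon-X\tau}-F\|_\infty\le c_n\}$ *is* $o_P(1)$. *If* $p^2/n\to\infty$ *and* $c_n=O(\kappa)$, *it is at most* $C\sqrt\kappa$ *with probability tending to one.*

**PROOF.** (a) Let $\Psi'=\psi$ and $a_i=X_i^T\tau$. The integral equals $n^{-1}\sum[\Psi(\varepsilon_i)-\Psi(\varepsilon_i-a_i)]$. We expand to second order.

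The linear term has $U_n=n^{-1}\sum X_i\psi(\varepsilon_i)$. Given the errors, this vector is centered normal with covariance $n^{-2}\sum\psi^2(\varepsilon_i)I_p$, which gives its norm. For the quadratic term, Bernstein's inequality on a $1/4$-net of the unit sphere gives
$$\Big\|n^{-1}\sum X_iX_i^T\psi'(\varepsilon_i)-E\psi'\,I_p\Big\|=o_P(1),$$
and $E\psi'=-\int\psi f'$.

The remainder is at most $Cn^{-1}\sum a_i^2\min(1,|a_i|)$. On (4.1), $\sum a_i^2\le Cn\|\tau\|^2$. So the set $S=\{i:|a_i|>\|\tau\|^{1/2}\}$ has at most $Cnc_n$ elements. The remainder is therefore at most $C\|\tau\|^2(c_n^{1/2}+\|X_S\|^2/n)$, which is $o(\|\tau\|^2)$ by (4.1).

(b) Half-spaces in $\mathbb R^{p+1}$ have VC dimension $p+2$. Hence
$$\sup_\tau\|F_{\varepsilon-X\tau}-F*N(0,\|\tau\|^2)\|_\infty=o_P(1).$$
The function $\sigma\mapsto\|F*N(0,\sigma^2)-F\|_\infty$ is continuous and positive on $(0,\infty)$, and it does not tend to zero at infinity. This proves the first claim. For the second, apply (a) with $\int\psi f'>0$. It gives $\|\tau\|^2\le C(\kappa+\sqrt\kappa\|\tau\|)$. □

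We treat both parts of Theorem 1 together. In part (i), put $b_n=n^{-1/2}$. In part (ii), put $b_n=\kappa$ and $c=1$. Then $\kappa/b_n\to c$. The process $y_n=(F_\varepsilon-G_n)/b_n$ converges weakly in the supremum norm, to $B\circ F-cfw$ or to $-fw$, respectively. Both limits lie in $C_0(\mathbb R)$.

**Step 1.** *For each* $\beta=f\chi+vf'/2\in\mathcal B_c$ *there is a random* $\tau$ *with*
$$\|F_{\varepsilon-X\tau}-F_\varepsilon-b_n\beta\|_\infty=o_P(b_n),\tag{4.2}$$
*provided that* $\chi=0$ *or* $E\chi^2<cv$. Such $\beta$ are dense in $\mathcal B_c$.

For $\chi\neq0$, apply Lemma 1 conditionally on the errors, with $A=X$ and $d_i=b_n\chi(\varepsilon_i)$. Then $\|\tau_0\|^2/b_n\to E\chi^2/c<v$ in probability, so we can choose $\tau_1$ with $\|\tau\|^2=b_nv$. For $\chi=0$, take a nonrandom $\tau$ of this length. In both cases the residuals are
$$x_i=\varepsilon_i-b_n\chi(\varepsilon_i)-\sqrt{b_nv}\,\zeta_i,$$
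up to an error that is uniformly $O_P(\sqrt{b_n/n})=o_P(b_n)$.

The $x_i$ are i.i.d. By Taylor expansion, their distribution function is $H_n=F+b_n\beta+o(b_n)$ uniformly, and its density is bounded. The empirical process of $(\varepsilon_i,\chi(\varepsilon_i),\zeta_i)$, indexed by half-spaces of $\mathbb R^3$, is asymptotically equicontinuous. Thus $\|(F_x-H_n)-(F_\varepsilon-F)\|_\infty=o_P(n^{-1/2})$. By the same facts, moving all $x_i$ by $o_P(b_n)$ changes $F_x$ by $o_P(b_n)$. This proves (4.2).

**Step 2.** *Let* $y\in C_0(\mathbb R)$, $M_c(y)>0$ *and* $\eta>0$. *There is a* $\psi\in C_c^\infty$ *with* $\int|\psi|\le1$, $\int\psi f'>0$ *and*
$$\int\psi y-\frac{cE\psi^2}{2\int\psi f'}\ge M_c(y)-\eta.\tag{4.3}$$

The set $\mathcal B_c$ is convex. By the Hahn–Banach theorem, some signed measure $\mu$ of total variation one satisfies $\int(y+\beta)\,d\mu\ge M_c(y)$ for all $\beta\in\mathcal B_c$.

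Let $c>0$. Taking $v=1$ shows that $\chi\mapsto\int f\chi\,d\mu$ is bounded in the norm of $L^2(F)$. So $\mu$ has a density $\psi\in L^1\cap L^2(F)$, and
$$\inf_{\beta\in\mathcal B_c}\int\beta\,d\mu=\inf_{v\ge0}\Big\{-\sqrt{cvE\psi^2}+\frac v2\int\psi f'\Big\}.$$
This is finite. Hence $\int\psi f'>0$, and the infimum equals $-cE\psi^2/(2\int\psi f')$. Now approximate $\psi$ in $L^1\cap L^2(F)$.

If $c=0$, then $\int f'd\mu\ge0$ and $\int y\,d\mu\ge M_0(y)$. Mix $\mu$ with a small point mass at a point where $f'>0$, and then truncate and smooth it.

**Step 3.** *Convergence.* In the definition of $D_n$ we may restrict to those $\tau$ that fit at least as well as $\tau=0$. By Lemma 2(b), these are uniformly $o_P(1)$. Minimizing over $\|\tau\|$ in Lemma 2(a) gives, for $\psi$ as in Step 2,
$$\frac{D_n(G_n)}{\sqrt n\,b_n}\ge\int\psi y_n-\frac{cE\psi^2}{2\int\psi f'}-o_P(1).$$
Step 1 gives the upper bound $\|y_n+\beta\|_\infty+o_P(1)$ for the same quantity.

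By tightness, there is a finite subset of $C_0(\mathbb R)$ such that, for large $n$, $y_n$ lies within $\eta$ of this set with probability at least $1-\eta$. For each point $y$ of the set choose a nearly optimal $\beta$ and, if $M_c(y)>0$, a $\psi$ satisfying (4.3). Since $M_c$ is 1-Lipschitz and $\eta$ is arbitrary,
$$D_n(G_n)/(\sqrt n\,b_n)=M_c(y_n)+o_P(1).$$
Both limits follow.

**Step 4.** *Positivity.* Suppose that $f\chi_k+v_kf'/2\in\mathcal B_c$ converges uniformly to $y$. Integrating against a $\psi\in C_c^\infty$ with $\int\psi f'>0$ shows that $v_k$ is bounded. By Fatou's lemma, a limit point $v$ satisfies
$$E(y/f+v\ell/2)^2\le cv.\tag{4.4}$$
For $y=fw$ and $c=1$, this reads
$$Ew^2+vEw'+v^2I/4\le v.\tag{4.5}$$
Conversely, (4.5) implies $M_1(-fw)=0$, by truncating and smoothing $w+v\ell/2$. Now (4.5) has a solution $v\ge0$ exactly when $\Lambda(w)\le1$. This proves (ii). For later use, (4.5) holds strictly for some $v>0$ when $\Lambda(w)<1$.

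If the limit in (i) is zero, (4.4) gives $\int(B\circ F)^2/f<\infty$. A Gaussian seminorm that is finite with positive probability has a finite second moment, by the zero–one law and Fernique's theorem. Here that moment is $\int F(1-F)/f$, which is infinite by (2.1). This proves (i). □

**PROOF OF COROLLARY 1.** Adding columns can only decrease $D_n(F)$. Compare with $\lceil c\sqrt n\rceil$ columns, along subsequences if necessary. The limit $M_c(B\circ F)$ is positive for every $c$. It decreases to zero as $c\to\infty$, because $\bigcup_c\mathcal B_c$ is dense in $C_0(\mathbb R)$. □

## 5. Vectors close to the quantiles.

From now on we assume (A1)–(A4) and take $n$ large. Write $G=G_n$, $g=G'$ and $s=g'/g$. Uniformly in $n$, the functions $g$, $g'$, $s'$, $s(t)/(1+|t|)$ and $\min(G,1-G)/g$ are bounded. In particular,
$$|G^{-1}(u)-G^{-1}(u')|\le C|\operatorname{logit}u-\operatorname{logit}u'|,\tag{5.1}$$
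and the same holds for $F$.

Put $q_i=G^{-1}((i-1/2)/n)$. Then $|q_i|\le CL$. Let $\rho(x)$ be the Euclidean distance from $x$ to the nearest permutation of $q$. The function $\rho$ is 1-Lipschitz and invariant under permutations. Define
$$\mathcal N(\delta)=\{x:\sqrt n\,\|F_x-G\|_\infty\le\delta\},\qquad\mathcal R=\{x:\rho(x)\le L^6p^{-1/2}\},$$
and put $K(\delta)=\pi^2/(8\delta^2)$. Note that
$$K(\delta_n)=\frac p2\log(p^3/n)\asymp pL.\tag{5.2}$$

Let $\zeta\sim N(0,I_n)$. Adding $h\zeta$ moves $q$ by about $h\sqrt n$. The next lemma shows that reordering undoes most of this movement. Put
$$q_i^h=q_i+h^2s(q_i)/2.$$

**LEMMA 3.** *For* $0<h\le L^{-5}$, *with probability at least* $1-n^{-2}$,
$$\rho(q^h+h\zeta)\le C(L^{3/2}\sqrt h+L^5\sqrt n\,h^3),\tag{5.3}$$
$$\rho(q+h\zeta)\le L^2(\sqrt h+\sqrt n\,h^2).\tag{5.4}$$

**PROOF.** Let $x=q^h+h\zeta$, $g_i=g(q_i)$ and $\lambda_i=\min\{h,1/(ng_i)\}$. We show that, for a large constant $C_1$, the order statistics satisfy
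$$|x_{(i)}-q_i|\le z_i:=C_1(L\sqrt{h\lambda_i}+L^5h^3),\qquad 1\le i\le n.\tag{5.5}$$
On the event $\max|\zeta_j|\le L$, we have $|x_{(i)}-q_i|\le2hL$. So we need only consider $i$ with $z_i<2hL$. For such $i$, $nhg_i>1$. Within distance $5hL$ of $q_i$ we have $g_i/2\le g\le2g_i$, $|s|\le CL$ and $|g''|\le CL^2g_i$.

Let $t=q_i\pm z_i$, and let $T$ be the increasing map $T(y)=y+h^2s(y)/2$. For $|z|\le L$,
$$T^{-1}(t-hz)=t-hz-h^2s(t)/2+O(h^3L).$$
Taylor's formula gives
$$G(T^{-1}(t-hz))=G(t)+g(t)\Big[-hz+\frac{h^2}2s(t)(z^2-1)+O(L^5h^3)\Big].$$
We integrate with respect to the normal law of $z$ and use $\|F_q-G\|_\infty\le1/n$. This yields
$$E\,nF_x(t)=nG(t)+O(nL^5h^3g_i+1).$$

Indices with $|q_j-t|>2hL$ contribute at most one to the variance of $nF_x(t)$. So this variance is at most $CnhLg_i$. By Bernstein's inequality, with probability at least $1-n^{-4}$,
$$n|F_x(t)-G(t)|\le C(L\sqrt{nhg_i}+nL^5h^3g_i).$$
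On the other hand,
$$|nG(t)-(i-1/2)|\ge\frac{ng_iz_i}2=\frac{C_1}2(L\sqrt{nhg_i}+nL^5h^3g_i).$$
For large $C_1$, it follows that $nF_x(q_i-z_i)<i\le nF_x(q_i+z_i)$. A union bound gives (5.5).

Since $q_{i+1}-q_i\ge\lambda_i/2$, we have $\sum\lambda_i\le CL$. Summing the squares in (5.5) gives (5.3). Then (5.4) follows from $\|q^h-q\|\le CL\sqrt n\,h^2$. □

We now alternate Lemma 1 with reordering, using a fresh block of columns in each round. Successive correction by fresh blocks appears in a different setting in Kim and Roche (1998). Put $m=\lfloor p/L^2\rfloor$ and $J=\lceil2L\rceil$, so that $Jm=o(p)$. Let $X^{(1)},\dots,X^{(J)}$ be disjoint blocks of $m$ columns of $X$.

**LEMMA 4.** *There is a measurable map* $\mathcal C:\mathbb R^n\to\mathbb R^n$, *random only through these blocks, such that* $\mathcal C(r)-r$ *always lies in their column space, and*
$$P(\mathcal C(r)\in\mathcal R)\ge1-1/n\quad\text{for every fixed }r\text{ with }\rho(r)\le pn^{-1/2}L^{-6}.$$

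**PROOF.** Put $r_0=r$. Given $r_j$, let $\tilde q$ be a nearest permutation of $q$. Put $r_{j+1}=r_j-X^{(j+1)}\tau_0$, where $\tau_0$ is given by Lemma 1 for $d=r_j-\tilde q$. If $d=0$, take $\tau_0=0$. Define $\mathcal C(r)=r_J$.

Write $e_j=\rho(r_j)$ and suppose that $0<e_j\le pn^{-1/2}L^{-6}$. Then
$$r_{j+1}=\tilde q-h\zeta+h\bar d\bar d^T\zeta,\qquad h=e_j/\|z\|.$$
With conditional probability at least $1-2n^{-2}$, we have $h\le2Le_j/\sqrt p\le L^{-5}$ and $|\bar d^T\zeta|\le L$, and the bound (5.4) holds for $\tilde q-h\zeta$. In that case
$$e_{j+1}\le2L^2\sqrt{2Le_jp^{-1/2}}+4L^4\sqrt n\,e_j^2/p\le\frac{e_j}2+8L^5p^{-1/2}.$$
The assumed upper bound on $e_j$ is preserved. Finally, $e_J\le2^{-J}\sqrt n+16L^5p^{-1/2}\le L^6p^{-1/2}$. □

Next we need small ball estimates. The constant and the blocking argument are classical; see Mogul'skii (1974). We give the proof because we need arbitrary centers in the upper bound and control of $\rho$ in the lower bound.

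**LEMMA 5.** *Let* $\delta=\lambda\delta_n$ *with* $\lambda>0$ *fixed, and let* $x$ *be an i.i.d. sample from* $H$.

(a) *Uniformly over continuous strictly increasing* $H$,
$$P(x\in\mathcal N(\delta))\le e^{-(1-o(1))K(\delta)}.$$

(b) *For* $H=G$,
$$P\big(x\in\mathcal N(\delta),\ \rho(x)\le L^2p^{-1/2}\big)\ge e^{-(1+o(1))K(\delta)}.$$

**PROOF.** We use two standard facts about Brownian motion on $[0,T]$, $T\ge1$. Started at zero, it stays in $[-1,1]$ with probability at most $(4/\pi)e^{-\pi^2T/8}$. Started in $[-1/4,1/4]$, it stays in $(-1,1)$ and ends in $(-1/4,1/4)$ with probability at least $c_0e^{-\pi^2T/8}$, where $c_0>0$ is absolute.

(a) Put $a=\delta\sqrt n$, so that $a\to\infty$. Let $N$ be a unit Poisson process. Given $N(n)=n$, the process $N(nH(\cdot))$ has the law of $nF_x$. So our probability is at most $C\sqrt n$ times the probability that $N$ stays within $a$ of a certain nonrandom function on $(0,n)$.

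Consider $\lfloor n/(Ta^2)\rfloor$ consecutive intervals of length $Ta^2$. Given the past, the increments of $N$ on each interval must stay within $a$ of a fixed function. Restrict this requirement to a finite grid of rescaled times. The central limit theorem holds uniformly over boxes, and a centered Gaussian law gives no more mass to a shifted box than to the centered one [Anderson (1955)]. For a fine enough grid and large $n$, the conditional probability is therefore at most $2e^{-\pi^2T/8}$. Multiply these bounds, and let first $n$ and then $T$ tend to infinity.

(b) Now put $a=\delta\sqrt n-1/2$, $k=p/L^2$, $i^*=\min(i,n+1-i)$ and $a_i=\min\{a,\sqrt{i^*/k}\}$. Consider the event
$$|nG(x_{(i)})-(i-1/2)|\le a_i,\qquad1\le i\le n.\tag{5.6}$$
It implies $x\in\mathcal N(\delta)$. By (5.1), it also implies $\rho(x)^2\le C\sum(a_i/i^*)^2\le CL^3/p$.

The vector $(nG(x_{(i)}))$ has constant density $n!/n^n\ge e^{-n}$. The partial sums $\Gamma_i$ of standard exponential variables have joint density $e^{-y_n}$ on $0<y_1<\dots<y_n$. On the set described by (5.6), $n-1\le y_n<n$. So (5.6) has probability at least $e^{-1}P(|R_i|\le a_i,\ 1\le i\le n)$, where $R_i=\Gamma_i-i+1/2$.

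Call $i$ *central* if $|R_i|\le a_i/4$. The index $1$ is central with probability at least $1/n$. We proceed in blocks, requiring that the walk respect the bounds and that each block end at a central index.

If $a_j=a$ for $i\le j\le i+\lceil Ta^2\rceil$, use a block of length $\lceil Ta^2\rceil$ from $i$. By Donsker's theorem it succeeds with probability at least $(c_0/2)e^{-\pi^2T/8}$. There are at most $n/(Ta^2)$ such long blocks.

Otherwise use a short block, of length $l=\lceil a_i^2\rceil$. It does not pass $n$, and $1/2\le j^*/i^*\le2$ on it. It therefore succeeds if $|R_j|\le a_i/2$ throughout and $|R_{i+l}|\le a_i/8$. For $a_i$ above a large constant, Donsker's theorem bounds this probability away from zero. For smaller $a_i$, require each increment to lie within $a_i/(8l)$ of $-R_i/l$. This has probability at least a constant times $\min(1,a_i)$. Thus each short block succeeds with probability at least $1/n$.

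The number of short blocks is at most $2k\sum1/j^*+T+2=O(kL)$. Together they cost a factor $e^{-O(p)}=e^{-o(K(\delta))}$. Since $n/a^2\sim\delta^{-2}$, letting $T\to\infty$ proves (b). □

The lower bound can be transferred from i.i.d. samples to small perturbations of any vector in $\mathcal R$.

**LEMMA 6.** *Let* $\delta=\lambda\delta_n$ *with* $\lambda>0$ *fixed,* $h=L^6/p$ *and* $\gamma(r)=P(r-h\zeta\in\mathcal N(\delta))$. *Then*
$$\inf_{r\in\mathcal R}\gamma(r)\ge e^{-(1+o(1))K(\delta)}.$$

**PROOF.** Let $\mathcal N'\subset\mathcal R$ be the set in Lemma 5(b). By (5.4), $P(x+h\zeta\in\mathcal R)\ge1/2$ for $x\in\mathcal N'$. Fubini's theorem gives
$$\int_{\mathcal R}\gamma(r)\,dr\ge\operatorname{vol}(\mathcal N')/2.$$
For $x\in\mathcal R$,
$$\Big|\sum\log g(x_i)-\sum\log g(q_i)\Big|\le CL\sqrt n\,\rho(x)+C\rho(x)^2=o(p).$$
Thus the density of $G^{\otimes n}$ is constant on $\mathcal R$ up to a factor $e^{o(p)}$, and
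$$\operatorname{vol}(\mathcal N')/\operatorname{vol}(\mathcal R)\ge e^{-o(p)}G^{\otimes n}(\mathcal N').$$
By Lemma 5(b), some $r'\in\mathcal R$ satisfies the asserted bound.

Let $r\in\mathcal R$. Since $\gamma$ is permutation invariant, we may assume $\|r-r'\|\le2L^6p^{-1/2}=2h\sqrt p$. Hölder's inequality for the Gaussian likelihood ratio gives, for $t>0$,
$$-\log\gamma(r)\le-(1+t)\log\gamma(r')+(1+1/t)\frac{\|r-r'\|^2}{2h^2}.$$
Take $t=L^{-1/2}$ and use (5.2). □

## 6. Proof of Theorem 2.

The constant comes from the following count. Admissible coefficients lie in a ball of radius of order $\sqrt\kappa$. Up to logarithms, a change of size $1/p$ is needed to alter the fit on the scale $\delta_n$. This leaves about $(p\sqrt\kappa)^p=e^{K(\delta_n)}$ essentially different trials, and each succeeds with probability about $e^{-K(\delta)}$. Steps 1 and 2 turn this count into the lower bound. Steps 3–5 construct trials that are close enough to independent to attain it.

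**Step 1.** *A good fit is stable.* Fix $0<\lambda<\lambda'<1$ and put $h_0=1/(pL^5)$. Fix $X$ satisfying (4.1) and any $r\in\mathcal N(\lambda\delta_n)$. We claim that, for $\tau'\sim N(0,h_0^2I_p/p)$,
$$P\big(r-X\tau'\in\mathcal N(\lambda'\delta_n)\big)\ge1/2.\tag{6.1}$$

We use the following case of Theorem 1 of Chen, Dafnis and Paouris (2015). If a centered Gaussian vector $(V_i)$ has a correlation matrix of norm at most $2$, then, for nonnegative measurable $\phi_i$,
$$E\prod\phi_i(V_i)\le\prod\big(E\phi_i(V_i)^2\big)^{1/2}.\tag{6.2}$$

Put $a=\lambda\delta_n\sqrt n$, so that $a^2\asymp n/(pL)$ and $L^3\le a\le\sqrt p$. Let $x=r-X\tau'$. Fix $t$ and let $S=\{i:|r_i-t|\le h_0L\}$. Since $r\in\mathcal N(\lambda\delta_n)$,
$$\#S\le Cnh_0L+2a\le Ca^2/L^3.$$
By (4.1), the variables $X_i^T\tau'$ have standard deviations $h_0(1+O(L/\sqrt p))$. Those with $i\in S$ have a correlation matrix of norm at most $2$. For $i\notin S$, the indicators of $x_i\le t$ and $r_i\le t$ differ with probability at most $e^{-L^2/3}$.

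By (6.2) and Hoeffding's lemma, the centered sum of the indicators of $x_i\le t$ over $S$ has moment generating function at most $\exp(z^2\#S/4)$ at $z$. Hence, with probability at least $1-n^{-2}$,
$$n|F_x(t)-EF_x(t)|\le L\sqrt{\#S}+1=o(a).$$
Replacing all standard deviations by $h_0$ changes $nEF_x(t)$ by at most $CL\#S/\sqrt p+1=o(a)$. After this replacement the expectation is $n(F_r*N(0,h_0^2))(t)$. It differs from $nG(t)$ by at most $a+Cnh_0^2=a+o(1)$. A union bound over $t=q_1,\dots,q_n$ and monotonicity prove (6.1).

**Step 2.** *Proof of* (i). Let $\mathcal T=\{\tau:\varepsilon-X\tau\in\mathcal N(\lambda'\delta_n)\}$. If $D_n(G)<\lambda\delta_n$ and (4.1) holds, then (6.1) and the maximum of the normal density give
$$\operatorname{vol}(\mathcal T)\ge\tfrac12(2\pi h_0^2/p)^{p/2}.$$
By Lemma 2(b), with probability tending to one, $\mathcal T$ lies in a fixed ball of radius $C\sqrt\kappa$. This ball has volume at most $(C\kappa/p)^{p/2}$. For fixed $\tau$, the vector $\varepsilon-X\tau$ is an i.i.d. sample. Lemma 5(a), Fubini's theorem and Markov's inequality now give
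$$P(D_n(G)<\lambda\delta_n)\le o(1)+2(C\kappa/h_0^2)^{p/2}\exp\{-(1-o(1))K(\delta_n)/\lambda'^2\}.$$
Since $\frac p2\log(C\kappa/h_0^2)=(1+o(1))K(\delta_n)$, the bound tends to zero. This proves (i).

**Step 3.** *Construction of the trials.* Suppose that $\Lambda(w)<1$. Fix $\lambda>1$ and put
$$\delta=\lambda\delta_n,\qquad K=K(\delta_n)/\lambda,\qquad h=L^6/p.$$
By Lemma 6, $\gamma\ge e^{-K}$ on $\mathcal R$. We have to show that $P(D_n(G)\le\delta)\to1$. Only the existence of coefficients is at issue, so the construction may use the errors.

By the strict form of (4.5), there are $v>0$ and $0<\eta<1$ such that $\chi=w+v\ell/2$ satisfies $E\chi^2<(1-\eta)^2v$. Put $\sigma^2=v\kappa$. Let $\tilde q$ be the permutation of $q^\sigma$ that is ordered like $\varepsilon$, and put $d=\varepsilon-\tilde q$. Up to order, the coordinates of $d$ are
$$\Big[\varepsilon_{(i)}-F^{-1}\Big(\frac{i-1/2}n\Big)\Big]+\kappa\Big[w(q_i)-\frac v2s(q_i)\Big].$$
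The logit of a uniform order statistic is a difference of logarithms of gamma variables. By (5.1), the first bracket therefore has second moment at most $C/\min(i,n+1-i)$. These bounds sum to $O(L)=o(n\kappa^2)$. The average square of the second bracket tends to $E\chi^2$, by (5.1) and dominated convergence. Hence
$$\|d\|^2=n\kappa^2(E\chi^2+o_P(1)).\tag{6.3}$$

Reserve the blocks of Lemma 4. Write the remaining $p_0=p-Jm\sim p$ columns as
$$X^{(0)}=\sqrt{1-\eta}\,A+\sqrt\eta\,A',$$
where $A$ and $A'$ are independent standard Gaussian matrices, independent of the errors and the blocks. Let $\mathcal A$ be the $\sigma$-field generated by $\varepsilon$, $A$ and the blocks.

Take $\tau_0$ from Lemma 1, applied to $A$ and $d/\sqrt{1-\eta}$. By (6.3), the event $\Omega=\{\|\tau_0\|^2\le(1-\eta)\sigma^2\}$ has probability tending to one. On $\Omega$, a *trial* is a pair $(u,\xi)$ drawn with fresh randomness. Here $u$ is uniform on the unit sphere of $\tau_0^\perp$, and $\xi\sim N(0,I_n)$ is independent of $u$. Put
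$$\tau=\tau_0+(\sigma^2-\|\tau_0\|^2)^{1/2}u,\qquad W=A'\tau/\sigma,\qquad\alpha=h/(\sqrt\eta\,\sigma),$$
$$Z=\sqrt{1-\alpha^2}\,W-\alpha\xi,\qquad\zeta=\alpha W+\sqrt{1-\alpha^2}\,\xi.$$
Given $\mathcal A$ and $u$, the vectors $Z$ and $\zeta$ are independent and standard normal. Moreover,
$$\varepsilon-X^{(0)}\tau=r_0-h\zeta,\qquad r_0=\varepsilon-\sqrt{1-\eta}\,A\tau-\sqrt{\eta\sigma^2-h^2}\,Z.$$
Let $r=\mathcal C(r_0)$. Then $r-h\zeta$ is a residual vector, while $r$ depends only on $\mathcal A$, $u$ and $Z$. Thus the correction is made without looking at $\zeta$.

We check that
$$P(\Omega,\ r\in\mathcal R)\to1.\tag{6.4}$$
By Lemma 1, on $\Omega$ the vector $\varepsilon-X^{(0)}\tau$ equals $\tilde q-\sigma\zeta^*$ plus a vector of norm $O_P(\sigma)$. Here $\zeta^*$ is standard normal given $\varepsilon$ and $\tau$. By (5.3) and (A4),
$$\rho(r_0)=O_P\big(L^{3/2}\sqrt\sigma+L^5\sqrt n\,\kappa^{3/2}+h\sqrt n\big)=o_P(pn^{-1/2}L^{-6}).$$
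Since $r_0$ and $\Omega$ are independent of the blocks, Lemma 4 gives (6.4).

Give the trial the weight
$$\omega=\frac{\mathbf 1\{r-h\zeta\in\mathcal N(\delta)\}}{\gamma(r)}\quad\text{on }\Omega\cap\{r\in\mathcal R\},\qquad\omega=1\quad\text{otherwise}.$$
Then $0\le\omega\le e^K$ and, on $\Omega$, $E(\omega\mid\mathcal A,u,Z)=1$. Let $\bar\omega=E(\omega\mid\mathcal A,A')$ be the average over trials. It suffices to prove
$$E\bar\omega^2\le1+o(1).\tag{6.5}$$
Indeed, $E\bar\omega=1$, so (6.5) gives $\bar\omega\to1$ in probability. By (6.4), the second case in the definition of $\omega$ contributes $o_P(1)$ to $\bar\omega$. With probability tending to one, some trial therefore has $r-h\zeta\in\mathcal N(\delta)$, and then $D_n(G)\le\delta$.

**Step 4.** *Two trials.* Let $(u',\xi')$ be a second trial, conditionally independent of the first, with coefficient $\tau'$ and weight $\omega'$. Then $E\bar\omega^2=E\omega\omega'$. In this step we work on $\Omega$ and condition on $\mathcal A$, $u$ and $u'$. Put $\mu=\tau^T\tau'/\sigma^2$. We show that
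$$E\omega\omega'\le\exp\Big(K\min\Big\{1,\frac{2\alpha^2}{1-|\mu|}\Big\}\Big).\tag{6.6}$$

The vectors $W$ and $W'=A'\tau'/\sigma$ have cross-covariance $\mu I_n$. With independent standard normal vectors $V,V_1,V_2$, we may write
$$W=\sqrt{|\mu|}\,V+\sqrt{1-|\mu|}\,V_1,\qquad W'=\operatorname{sgn}(\mu)\sqrt{|\mu|}\,V+\sqrt{1-|\mu|}\,V_2.$$
Given $V$, the two weights are independent. By the Cauchy–Schwarz and Jensen inequalities,
$$E\omega\omega'\le\|E(\omega\mid V,Z)\|_2\,\|E(\omega'\mid V,Z')\|_2.$$
Given $Z$, the pairs $(\zeta_i,V_i)$ of coordinates of $\zeta$ and $V$ are independent and Gaussian, with squared correlation
$$\nu^2=\frac{\alpha^2|\mu|}{1-|\mu|+\alpha^2|\mu|}\le\min\Big\{1,\frac{\alpha^2}{1-|\mu|}\Big\}.$$

Nelson's (1973) hypercontractive inequality states that $\|E(\phi(\zeta)\mid\tilde V)\|_2\le\|\phi(\zeta)\|_{1+\nu^2}$ for jointly Gaussian standard vectors $\zeta,\tilde V$ with cross-covariance $\nu I_n$. Apply it conditionally on $Z$. Since $\omega\le e^K$ and $E(\omega\mid Z)=1$,
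$$E\big[E(\omega\mid V,Z)^2\mid Z\big]\le\big[E(\omega^{1+\nu^2}\mid Z)\big]^{2/(1+\nu^2)}\le\exp\Big(\frac{2K\nu^2}{1+\nu^2}\Big).$$
The same holds for $\omega'$. As $2\nu^2/(1+\nu^2)\le\min(1,2\nu^2)$, (6.6) follows.

**Step 5.** *Proof of* (6.5). Off $\Omega$ both weights equal one. On $\Omega$, given $\mathcal A$, the inner product $t=u^Tu'$ has density at most $\sqrt p\,(1-t^2)^{(p_0-4)/2}$. Also,
$$1-|\mu|\ge\eta(1-|t|)\ge\eta(1-t^2)/2.$$
Put $y=1-t^2$ and $y_0=4\alpha^2/\eta\asymp L^{12}n/p^3$. The bound (6.6) is at most $\exp(K\min\{1,y_0/y\})$. By (A4),
$$Ky_0=O(L^{13}n/p^2)\to0,\qquad\frac{p_0-4}2\log\frac1{y_0}=(1+o(1))K(\delta_n)=(\lambda+o(1))K.$$

The range $y\ge1/2$ contributes at most $e^{2Ky_0}=1+o(1)$. For $y<1/2$, consider
$$Q(y)=K\min\{1,y_0/y\}+\frac{p_0-4}2\log y.$$
This function is increasing on $(0,y_0]$, and it is convex in $\log y$ on $[y_0,1/2]$. Its maximum is therefore attained at $y_0$ or at $1/2$. At these points,
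$$Q(y_0)=-(\lambda-1+o(1))K,\qquad Q(1/2)=-\big(\tfrac12\log2+o(1)\big)p.$$
So the range $y<1/2$ contributes at most $2\sqrt p\,e^{-p/4}$. This proves (6.5). Together with part (i), it proves part (ii). □
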